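# Sharp Limits on Trading Fitness for Conditioning in Real CP Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A CP decomposition (CPD) that fits its data well is often ill-conditioned. Singh and Solomonik found that giving up about $0.01$ in fitness can lower the condition number by as much as four orders of magnitude. We study how much such an exchange can guarantee, whichever algorithm is used. In every order $N\ge3$, we construct real tensors of exact rank $R$, with factors of full column rank, whose real rank $R$ decompositions of fitness at least $1-\epsilon$ all have condition number $\epsilon^{-\Omega(\min\{R,\epsilon^{-2}\})}$. At fitness $0.99$, the bound exceeds $10^{16}$ for $R=31$. For tensors with two slices, we prove matching upper and lower bounds. Once $R\ge\epsilon^{-2}\log(1/\epsilon)$, the best condition number that can be guaranteed at a fitness loss of $\epsilon$ is $\big(\Theta(\sqrt{\log(1/\epsilon)}/\epsilon)\big)^{1/\epsilon^2}$, up to a factor polynomial in $R$. The lower bounds compare the singular values of real and complex combinations of the slices. The upper bound discards a few rows of the tensor and uses the freed terms to make its spectrum real.

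## 1. Introduction

The canonical polyadic (CP) decomposition [16] models a tensor by a short sum of rank one terms. For an order 3 tensor $\mathcal X$, a rank $R$ model and its fitness are
$$\mathcal Y=\sum_{r=1}^R\lambda_r\,a_r\circ b_r\circ w_r,\qquad f=1-\frac{\|\mathcal X-\mathcal Y\|_F}{\|\mathcal X\|_F}.$$
The terms can be interpreted only if they are insensitive to perturbations of $\mathcal Y$. Their sensitivity is measured by the condition number $\kappa$ of Breiding and Vannieuwenhoven [7].

High fitness and low condition number can conflict. A best approximation need not exist [9], and the terms then diverge as the fitness approaches its supremum [19]. For real tensors with two slices, this degeneracy is explained by the eigenvalues of the associated matrix pencil [23, 24]. The condition number is also known to be large or infinite on average in several random models [4, 5]. Remedies include bounding the coherence of the factors [17] and minimizing the norms of the terms at a prescribed error [20].

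In this work, we fix the fitness that may be lost and bound the condition number of the best decomposition within that allowance. The results above, which concern vanishing loss or random inputs, do not determine this quantity.

### 1.1. Motivation: Trading Fitness for Conditioning

Singh and Solomonik [21] introduced alternating Mahalanobis distance minimization (AMDM), along with hybrids of AMDM and alternating least squares. In their experiments, the hybrids reduce $\kappa$ by factors of up to $10^4$ while changing the fitness by about $0.01$. It is natural to ask whether a better metric, or a different algorithm, could always produce a well-conditioned decomposition at such a price.

The analogous question for matrices has a positive answer. Davies [8] conjectured, and Banks et al. [3] proved, that a perturbation of relative size $\epsilon$ suffices to make the eigenvector condition number $O(1/\epsilon)$, with a constant polynomial in the dimension. Polynomial bounds also hold for real perturbations [2, 13] and for pencils [11]. These results allow complex eigenvectors, while the factors in [21] are real. We show that this restriction changes the answer.

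### 1.2. Lower Bound Results

In Section 4, we construct tensors of exact rank $R$ in every order $N\ge3$ such that each real CPD with at most $R+p$ terms and fitness at least $1-\epsilon$ has
$$\kappa\ge\tfrac12\,\epsilon^3\,(c/\epsilon)^{\frac{R-2}{2(\epsilon^2R+p+2)}}.$$
Throughout, $c$ and $C$ denote positive absolute constants. The tensors have factors of full column rank, so they satisfy the hypotheses of the superlinear convergence theorem in [21]. Section 6 gives explicit values at fitness $0.99$.

### 1.3. The Optimal Tradeoff for Two Slices

Let $f_R(\mathcal X)$ be the supremum of the fitness over real CPDs with at most $R$ terms. Let $K(R,\epsilon)$ be the infimum of the numbers $K$ with the following property: every nonzero $\mathcal X\in\mathbb R^{s_1\times s_2\times2}$ with $s_1,s_2\ge R$ has such a CPD with fitness at least $f_R(\mathcal X)-\epsilon$ and $\kappa\le K$.

In Section 5, we prove that for all $R\ge3$ and small $\epsilon$,
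$$\log K(R,\epsilon)=\Theta\big(\min\{R,\epsilon^{-2}\}\log(1/\epsilon)+\log R\big).\tag{1.1}$$
Thus $K$ grows exponentially with the rank until $R\approx\epsilon^{-2}$, and only polynomially afterwards. For $R\ge\epsilon^{-2}\log(1/\epsilon)$, we obtain the exponent exactly and the base up to a constant,
$$\left(\frac{c\sqrt{\log(1/\epsilon)}}{\epsilon}\right)^{1/\epsilon^2}\le K(R,\epsilon)\le R^C\left(\frac{C\sqrt{\log(1/\epsilon)}}{\epsilon}\right)^{1/\epsilon^2}.\tag{1.2}$$

The upper bound draws on several earlier ideas. It begins with Gaussian regularization, in the spirit of [3, 13, 22], and uses the relation between conditioning and distance to ill-posedness [10]. It then selects eigenvectors from null spaces, as in robust pole placement [15], a problem whose ill-conditioning is well documented [18]. The selection is analyzed with Blaschke–Potapov products, a standard tool of vector-valued interpolation [12]. We prove the estimates we need, since the exponent in (1.2) depends on their precise form.

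## 2. Background

We first fix notation and then collect the properties of the condition number that are used later.

### 2.1. Notation and Definitions

Tensors are written in calligraphic letters. The slices of $\mathcal Y\in\mathbb R^{s_1\times s_2\times2}$ are the matrices $Y_1,Y_2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix, and the Frobenius norm of a tensor. We write $\mathrm i=\sqrt{-1}$ and $\operatorname{cond}(M)=\|M\|\|M^\dagger\|$. Logarithms are natural. The constants $c,C$ may change between occurrences, and $\epsilon_0>0$ is a sufficiently small absolute constant.

Singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are continued by zeros. We set
$$\pi_j(M)=\sigma_1(M)\cdots\sigma_j(M)=\|{\wedge^j}M\|,\qquad \pi_0(M)=1.$$
We use the following standard facts [6]:

- $\pi_j(MM')\le\pi_j(M)\pi_j(M')$.
- A product of $j$ eigenvalues of $M$ has modulus at most $\pi_j(M)$.
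- $\sigma_{i+j-1}(M+M')\le\sigma_i(M)+\sigma_j(M')$ (Weyl).
- $\sum_i(\sigma_i(M)-\sigma_i(M'))^2\le\|M-M'\|_F^2$ (Mirsky).

### 2.2. Condition Number of a CP Decomposition

Consider a CPD $\mathcal Y=\sum_{r=1}^R\lambda_r\,a_r^{(1)}\circ\cdots\circ a_r^{(N)}$ with unit vectors and positive weights. The tangent space $\mathbb T_r$ of the $r$th term is spanned by the tensors obtained by replacing one of its $N$ vectors with an arbitrary vector. The condition number used in [7, 21] is the reciprocal of the smallest singular value of Terracini's matrix. Equivalently, it is the least $\kappa\in[1,\infty]$ such that
$$\sum_r\|\mathcal T_r\|^2\le\kappa^2\Big\|\sum_r\mathcal T_r\Big\|^2\quad\text{for all }\mathcal T_r\in\mathbb T_r.$$
Taking $\mathcal T_r$ to be the $r$th term gives
$$\|\lambda\|_1\le\sqrt R\,\kappa\,\|\mathcal Y\|.\tag{2.1}$$

For two slices, write $\mathcal Y=\sum_r\lambda_r\,a_r\circ b_r\circ w_r$. Let $A,B$ have columns $a_r,b_r$, and let $u_r^T,v_r^T$ be the rows of $A^\dagger,B^\dagger$. Put $\Delta=\min_{r\ne s}|\det[w_r,w_s]|$, with $\Delta=1$ if $R=1$. The next lemma is proved in Appendix A. Its first part is the mechanism exploited in [4].

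**Lemma 2.1.** *A two-slice CPD with $R$ terms has the following properties.*

*(a) $\kappa\ge1/\Delta\ge R/\pi$.*

*(b) If $\kappa<\infty$, then $A,B$ have full column rank and $\|u_r\|\|v_r\|\le\kappa$ for all $r$.*

*(c) If $\tilde A,\tilde B$ are column rescalings of $A,B$ with full column rank, then*
$$\kappa\le3R^{3/2}\operatorname{cond}(\tilde A)\operatorname{cond}(\tilde B)/\Delta.$$
*This bound also holds for complex CPDs.*

## 3. Basic Description of the Construction

Let $\mathcal H_m$ be the $2m\times2m\times2$ tensor with slices
$$I_{2m}\quad\text{and}\quad J=I_m\otimes\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
It represents the multiplication of a vector in $\mathbb C^m$ by a complex scalar, and $\|\mathcal H_m\|^2=4m$. We embed it in larger formats by padding with zeros, and in higher orders by taking outer products with the first coordinate vector.

Both slices of $\mathcal H_m$ are orthogonal matrices. In contrast, $I+\mathrm iJ$ has rank $m$, with all nonzero singular values equal to $2$. We will show that a short real CPD can reproduce this difference only with large weights. The restriction on length is essential, since $\mathcal H_m$ is a sum of $4m$ orthogonal terms of weight one. The existence of short approximations is classical [14].

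**Lemma 3.1.** *The tensor $\mathcal H_m$ is a limit of real tensors of rank at most $2m+1$.*

*Proof.* Scale the blocks of $J$ by distinct numbers close to $1$. The resulting matrix $J'$ has distinct eigenvalues, so it is similar over $\mathbb R$ to a companion matrix. Changing the last column of that matrix can make its eigenvalues real and distinct. Hence $J'=VDV^{-1}+xy^T$ with all entries real and $D$ diagonal. Together with $I=VV^{-1}$, this is a CPD with at most $2m+1$ terms. ∎

An approximation can spend its error in two ways. It can remove singular values from the real slices, or it can raise the zero singular values of $I+\mathrm iJ$. In the next lemma, $\theta$ is the share spent on the former.

**Lemma 3.2.** *Let $0<\epsilon\le1/4$, and let $\mathcal Y$ be a real two-slice tensor with $\|\mathcal Y-\mathcal H_m\|\le\epsilon\|\mathcal H_m\|$. Put $Z=Y_1+\mathrm iY_2$. There are a slice $S\in\{Y_1,Y_2\}$ and an integer*
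$$q=\theta\,\frac{2m\epsilon^2}{(1-\epsilon)^2},\qquad0\le\theta\le1,$$
*such that $\ell=2m-q$ satisfies $\pi_\ell(S)>0$ and*
$$\pi_{\ell-k}(Z)\le\mu^{-k}(C\mu)^m\,\pi_\ell(S)\tag{3.1}$$
*for all $0\le k\le\ell$ and $\max\{\epsilon^2,\epsilon\sqrt{1-\theta}\}\le\mu\le\epsilon$.*

*Proof.* Let $\mathcal E=\mathcal Y-\mathcal H_m$. In each slice of $\mathcal E$, count the singular values exceeding $1-\epsilon$. Let $q$ be the smaller count, $E$ a slice attaining it, and $S$ the corresponding slice of $\mathcal Y$. Since $2q(1-\epsilon)^2\le4m\epsilon^2$, we have $\theta\le1$ and $q\le4m\epsilon^2$.

Weyl's inequality gives $\sigma_{2m+1-i}(S)\ge1-\sigma_i(E)$. For $q<i\le2m$, the right side is at least $\epsilon$. It is below $1/2$ for at most $16m\epsilon^2$ indices. Therefore
$$\pi_\ell(S)\ge4^{-m}\epsilon^{16m\epsilon^2}.$$

Now subtract from each slice of $\mathcal E$ its best rank $q$ approximation. The remainder has squared norm at most $4m\epsilon^2(1-\theta)$. Since $I+\mathrm iJ$ has rank $m$,
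$$\sum_{i>m+2q}\sigma_i(Z)^2\le4m\mu^2.$$
For $i\le m+2q$, use $\max\{1,\sigma_i/\mu\}\le\mu^{-1}e^{\sigma_i^2/2}$. For larger $i$, use $\max\{1,\sigma_i/\mu\}\le e^{\sigma_i^2/(2\mu^2)}$. As $\|Z\|_F^2\le8m$, we obtain for every $j$
$$\pi_j(Z)\le\mu^j\prod_i\max\{1,\sigma_i(Z)/\mu\}\le e^{6m}\mu^{j-m-2q}.$$
Set $j=\ell-k$, so the exponent of $\mu$ is $m-k-3q$. The factors $\mu^{-3q}\le\epsilon^{-24m\epsilon^2}$ and $\epsilon^{-16m\epsilon^2}$ are at most $C^m$, because $\epsilon^{-\epsilon^2}<2$. This proves (3.1). ∎

## 4. Lower Bound for Tensors of Exact Rank

In this section, we convert (3.1) into bounds on the weights and the condition number. For a real two-slice CPD, let $\Lambda=\operatorname{diag}(\lambda)$ and $\Omega=\operatorname{diag}(w_{r1}+\mathrm iw_{r2})$. Then
$$Z=A\Lambda\Omega B^T,\qquad Y_1=A\Lambda(\operatorname{Re}\Omega)B^T,\qquad Y_2=A\Lambda(\operatorname{Im}\Omega)B^T.\tag{4.1}$$
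The matrix $\Omega$ is unitary because the $w_r$ are real unit vectors. This leads to a quantitative form of Sylvester's rank inequality.

**Lemma 4.1.** *Let $1\le k\le\ell$. For a real two-slice CPD with at most $\ell+k$ terms, and for either slice $S$,*
$$\pi_\ell(S)\le\big(\|\lambda\|_1/k\big)^k\,\pi_{\ell-k}(Z).$$

*Proof.* Add terms of weight zero until there are $\ell+k$. Let $P=A\Lambda^{1/2}$, $Q=\Omega\Lambda^{1/2}B^T$, and $\tau_j=\sigma_j(P)\sigma_j(Q)$. By (4.1), $Z=PQ$ and $\pi_\ell(S)\le\tau_1\cdots\tau_\ell$. We may assume $\tau_\ell>0$.

The leading $\ell$ right singular vectors of $P$ and the leading $\ell$ left singular vectors of $Q$ span two subspaces of $\mathbb C^{\ell+k}$. Their intersection contains a subspace $\mathbb V$ of dimension $\ell-k$. Let $\mathbb W$ be its preimage under $Q$ within the span of the leading $\ell$ right singular vectors of $Q$.

By interlacing, the singular values of $Q:\mathbb W\to\mathbb V$ have product at least $\sigma_{k+1}(Q)\cdots\sigma_\ell(Q)$. The corresponding bound holds for $P$ on $\mathbb V$. Thus
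$$\pi_{\ell-k}(Z)\ge\tau_{k+1}\cdots\tau_\ell.$$
Finally, $\sum_j\tau_j\le\|P\|_F\|Q\|_F=\|\lambda\|_1$, so $\tau_1\cdots\tau_k\le(\|\lambda\|_1/k)^k$. ∎

Combining the three lemmas gives the bound for general formats.

**Theorem 4.2.** *Let $N\ge3$, $R\ge3$, $s_1,\dots,s_N\ge R$, and $0<\epsilon\le\epsilon_0$. There is a tensor $\mathcal X\in\mathbb R^{s_1\times\cdots\times s_N}$ of rank $R$, with factor matrices of full column rank, that has the following property. For each integer $p\ge0$, every real CPD $\mathcal Y$ with at most $R+p$ terms and fitness at least $1-\epsilon$ satisfies*
$$\min\Big\{\kappa,\frac{\|\lambda\|_1}{\|\mathcal Y\|}\Big\}\ge\frac{\epsilon^3}2\Big(\frac c\epsilon\Big)^\gamma,\qquad\gamma=\frac{R-2}{2(\epsilon^2R+p+2)}.$$

*Proof.* Let $m=\lfloor(R-1)/2\rfloor$. Choose $\epsilon'\in(\epsilon,2\epsilon)$ with $\epsilon'^2/(1-\epsilon')^2\le(1+3\epsilon)\epsilon^2$. By Lemma 3.1 and a perturbation of the factors, $\mathcal H_m$ is a limit of rank $R$ tensors with factors of full column rank. Take one of them, $\mathcal X$, so close that fitness at least $1-\epsilon$ implies $\|\mathcal Y-\mathcal H_m\|\le\epsilon'\|\mathcal H_m\|$.

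Restrict $\mathcal Y$ to the first two coordinates of mode 3 and the first coordinate of each later mode. This increases neither the weights nor the distance to $\mathcal H_m$. Apply Lemma 3.2 to the restriction with error $\epsilon'$ and $\mu=\epsilon'$, and set
$$k=\lfloor(1+3\epsilon)(\epsilon^2R+p+2)\rfloor.$$
Then $R+p-\ell\le q+p+2\le k$ and $k\ge\epsilon^2(R+p)$.

If $k>\ell$, then $\gamma<2$ because $\ell\ge m$. The claimed bound is then less than $1$ and holds trivially. Otherwise, Lemma 4.1 and (3.1) give
$$\|\lambda\|_1\ge k\epsilon'(C\epsilon')^{-m/k}\ge\epsilon^3(R+p)(c/\epsilon)^\gamma.$$
Here we used $m/k\ge\gamma/(1+3\epsilon)$ and absorbed the bounded factor $\epsilon^{-3\epsilon}$ into $c$. The theorem follows from $\|\mathcal Y\|\le2\sqrt R$ and (2.1). ∎

### 4.1. A Sharper Bound for Two Slices

When the third mode has length two, Lemma 2.1(b) allows us to double the exponent.

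**Lemma 4.3.** *Consider a real two-slice CPD with at most $R$ terms and $\kappa<\infty$. For either slice $S$ and any $\ell\le R$,*
$$\pi_\ell(S)\le2^R\,\kappa^{(R-\ell)/2}\,\pi_\ell(Z).$$

*Proof.* The right side increases with $R$, and the left side vanishes if there are fewer than $\ell$ terms. We may therefore assume that there are exactly $R$ terms.

For an index set $I$, write $\lambda_I=\prod_{r\in I}\lambda_r$ and $a_I=\bigwedge_{r\in I}a_r$, and define $b_I,v_I$ likewise. Expanding $\wedge^\ell S$ by (4.1) shows that some $I$ of size $\ell$ satisfies
$$\pi_\ell(S)\le2^R\lambda_I\|a_I\|\|b_I\|.$$
Since $Zv_r=\lambda_r\Omega_{rr}a_r$, we have $\lambda_I\|a_I\|\le\pi_\ell(Z)\|v_I\|$. The Gram matrices of the $b_r$ and of the $v_r$ are inverse to each other. Jacobi's identity for complementary minors and Hadamard's inequality then give
$$\|b_I\|\|v_I\|=\|b_{I^c}\|\|v_{I^c}\|\le\prod_{r\notin I}\|v_r\|.$$
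Hence $\pi_\ell(S)\le2^R\pi_\ell(Z)\prod_{r\notin I}\|v_r\|$. Applying the argument to $Z^T$ with the same $I$ gives this inequality with $u_r$ in place of $v_r$. Take the geometric mean of the two inequalities and use Lemma 2.1(b). ∎

**Theorem 4.4.** *For $R\ge3$ and $0<\epsilon\le\epsilon_0$,*
$$K(R,\epsilon)\ge\max\Big\{\frac R4,\ (c/\epsilon)^{(R-2)/(\epsilon^2R+2)}\Big\}.$$
*If $R\ge\epsilon^{-2}\log(1/\epsilon)$, then the lower bound in (1.2) holds.*

*Proof.* The tensor with slices $I_R$ and $0$ needs at least $(1-\epsilon^2)R$ terms to reach fitness $1-\epsilon$. Lemma 2.1(a) gives $K\ge R/4$.

Next, embed $\mathcal H_m$ in $\mathbb R^{R\times R\times2}$, where $m=\lfloor(R-1)/2\rfloor\ge R/4$. By Lemma 3.1, $f_R(\mathcal H_m)=1$. Consider any CPD with at most $R$ terms and fitness at least $1-\epsilon$. Since $R-\ell\le q+2$, Lemma 4.3 and (3.1) with $k=0$ imply
$$\kappa\ge(c/\mu)^{2m/(q+2)}.\tag{4.2}$$
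Taking $\mu=\epsilon$ and using $q\le(1+3\epsilon)\epsilon^2R$ as before proves the second bound in the maximum.

Finally, let $L=\log(1/\epsilon)$ and suppose $\epsilon^2R\ge L$. Put $x=\max\{1-\theta,1/L\}$ and $\mu=\epsilon\sqrt x$. Then
$$\frac{q+2}{2m\epsilon^2}\le\theta+3\epsilon+\frac4L\le1-x+\frac6L,\qquad\frac L2\le\log(c/\mu)\le2L.$$
Using $1/(1-y)\ge1+y$ for $y<1$ in (4.2), we get
$$\epsilon^2\log\kappa\ge\Big(1+x-\frac6L\Big)\log(c/\mu)\ge L+\frac{xL-\log x}2-C\ge L+\frac{\log L}2-C.$$
The last step uses $xL\ge\log(xL)$. This is the lower bound in (1.2). ∎

## 5. Approximate Decomposition with Optimal Conditioning

We now construct decompositions that match Theorem 4.4. The main case is a tensor in which $p$ rows have been discarded. We regularize a square part of the remaining pencil and then choose a basis of its real null vectors.

In this section, $0<\eta\le1/2$. A quantity is *polynomially bounded* if it is at most $(R/\eta)^C$.

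### 5.1. Regularizing the Spectrum

We first show that a real Gaussian point is rarely close to the complex zeros of a polynomial.

**Lemma 5.1.** *Let $\varphi$ be a nonzero polynomial on $\mathbb C^d$ of degree at most $D$, where $D\ge1$. Let $x\in\mathbb R^d$ have independent Gaussian entries with variance $\sigma^2$ and arbitrary means. With probability at least $0.9$, $\varphi$ has no complex zero within distance $\sigma/(160d^2D^3)$ of $x$.*

*Proof.* Put $\rho=\sigma/(20dD^2)$ and $\tau=\rho/(4dD)$. Let $N_k$ be the mean of $|\varphi(x+\tau(\omega_1,\dots,\omega_k,0,\dots,0))|^2$ over independent uniform $\omega_i$ on the unit circle.

Fix all entries of $x$ except $x_k$. The function
$$t\mapsto\varphi(x_1+\tau\omega_1,\dots,x_{k-1}+\tau\omega_{k-1},t,x_{k+1},\dots,x_d)$$
is a polynomial whose coefficients are $L^2$ functions of $\omega_1,\dots,\omega_{k-1}$. In an orthonormal basis of the span of these coefficients, it has at most $D+1$ scalar components. They have at most $2D^2$ zeros in total.

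The probability that $x_k$ is within $\rho$ of one of these zeros is at most $2D^2\rho/\sigma=1/(10d)$. Outside that event, factoring each component gives $N_k\le(1+\tau/\rho)^{2D}N_{k-1}$. Thus, with probability at least $0.9$,
$$0<N_d\le e^{1/2}N_0\le2|\varphi(x)|^2.$$
By Parseval's identity, the Taylor coefficients at $x$ then satisfy $\sum_{\alpha\ne0}|\varphi_\alpha|^2\tau^{2|\alpha|}\le|\varphi(x)|^2$. For $\|y\|\le\tau/2$, Cauchy–Schwarz gives
$$|\varphi(x+y)-\varphi(x)|^2\le|\varphi(x)|^2\sum_{j\ge1}4^{-j}<|\varphi(x)|^2.\qquad∎$$

The first conclusion of the next lemma is a crude version of results in [2, 11, 13]. The second conclusion, with exponent $n/2$, produces the sharp exponent in (1.2).

**Lemma 5.2.** *Let $n\le R$ and $\mathcal X\in\mathbb R^{n\times n\times2}$ with $\|\mathcal X\|\le1$. There is a real $\mathcal Y$ with $\|\mathcal Y-\mathcal X\|\le5\eta$ and invertible $Y_1$ such that $M=Y_1^{-1}Y_2$ has the following properties.*

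*(a) Its eigenvalues are distinct. The reciprocal of their smallest gap, the condition number of its matrix of unit eigenvectors, and $\|Y_1^{-1}\|$ are polynomially bounded.*

*(b) Its eigenvalues $z_1,\dots,z_m$ in the open upper half-plane satisfy, for each $j$,*
$$\prod_{i\ne j}\left|\frac{z_j-z_i}{z_j-\bar z_i}\right|\ge\delta,\tag{5.1}$$
*where $\delta=(\eta/R)^C(\eta/C)^{n/2}$.*

*Proof.* Add independent real centered Gaussian noise of standard deviation $\sigma=\eta/n$ to every entry. The event $\mathsf E=\{\|\mathcal Y-\mathcal X\|\le5\eta\}$ has probability at least $0.9$. On this event $\|\mathcal Y\|\le4$.

For (a), apply Lemma 5.1 to the product of $\det Y_1$ and the discriminant of the binary form $\det(zY_1-z'Y_2)$. This polynomial has $2n^2$ variables and degree at most $2n^2$. Suppose that $\mathsf E$ and the conclusion of that lemma both hold, and call the zero-free radius $\tau$.

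Then $\|Y_1^{-1}\|\le1/\tau$, and $M+E$ has distinct eigenvalues for every complex $E$ with $\|E\|_F\le\tau/4$. Changing one diagonal entry of a Schur form shows that all eigenvalue gaps of $M$ are at least $\tau/4$.

For $\|E\|_F=1$, each eigenvalue of $M+tE$ is holomorphic on $|t|<\tau/4$ and bounded there by $\|M\|+\tau$. Its derivative at zero is $y^TEx$, where $x$ is the unit eigenvector and $y^T$ is the matching row of the inverse eigenvector matrix. Cauchy's estimate yields $\|y\|\le4(\|M\|+\tau)/\tau$. This proves (a).

For (b), define
$$\Phi(z)=\prod_{j=1}^m\left|\frac{z-\bar z_j}{z-z_j}\right|,\qquad\operatorname{Im}z>0.$$
We claim that for each fixed $z$,
$$\mathbb E[1_{\mathsf E}\Phi(z)]\le(C/\eta)^{n/2}.\tag{5.2}$$

The vector $(z,-1)$ is a complex multiple of $\rho\,o_1+\mathrm i\,o_2$ for some real orthonormal $o_1,o_2$ and some $\rho\ge1$. Hence $zY_1-Y_2$ is a multiple of $W=\rho\tilde Y_1+\mathrm i\tilde Y_2$, where $\tilde Y_1,\tilde Y_2$ are the slices in the basis $o_1,o_2$. Their entries are again independent Gaussians of variance $\sigma^2$.

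The factors of $\Phi(z)$ are the moduli of $m\le n/2$ eigenvalues of $W^{-1}\overline W=I-2\mathrm iW^{-1}\tilde Y_2$. Therefore
$$\Phi(z)\le\prod_{i\le m}\big(1+2\sigma_i(W^{-1}\tilde Y_2)\big)\le2^n\sum_{0\le j\le n/2}\pi_j(W^{-1})\,\pi_j(\tilde Y_2).$$
On $\mathsf E$, we have $\pi_j(\tilde Y_2)\le4^j/\sqrt{j!}$.

The quantity $\pi_j(W^{-1})$ is at most the sum of the moduli of the $j\times j$ minors of $W^{-1}$, of which there are at most $4^n$. Up to sign, each minor is the reciprocal of the determinant of a $j\times j$ Schur complement of $W$. Condition on the entries outside that block and on the excess noise in $\rho\tilde Y_1$. The Schur complement is then a fixed matrix plus noise with independent real and imaginary parts of variance $\sigma^2$.

Write the modulus of its determinant as the product of the distances of the columns from the spans of the preceding ones. Conditionally, these distances are norms of shifted Gaussians in $\mathbb R^{2i}$ for $i=j,\dots,1$. The expected reciprocal of such a norm is largest at zero shift [1]. It is at most $2/\sigma$ for $i=1$, and at most $1/(\sigma\sqrt{2i-2})\le1/(\sigma\sqrt i)$ for $i\ge2$. Thus $\mathbb E\,\pi_j(W^{-1})\le2\cdot4^n\sigma^{-j}/\sqrt{j!}$, and
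$$\mathbb E[1_{\mathsf E}\Phi(z)]\le2\cdot8^n\sum_{j\le n/2}\Big(\frac4\eta\Big)^j\frac{n^j}{j!}\le2(8e)^n\Big(\frac4\eta\Big)^{n/2}.$$
This proves (5.2).

Let $P\ge1$ be a deterministic polynomial bound for $\|M\|$ and the reciprocal gap in (a). By Fubini's theorem and Markov's inequality, with probability at least $0.9$ the integral of $1_{\mathsf E}\Phi$ over the upper half-disc of radius $2P$ is at most $20\pi P^2(C/\eta)^{n/2}$. Fix an outcome in all three events.

The open disc of radius $1/(2P)$ about $z_j$ lies in this half-disc and contains no other eigenvalue. On it, $\Phi$ with its $j$th factor removed is the modulus of a holomorphic function and is at most $\Phi$. The mean value inequality bounds its value at $z_j$ by $80P^4(C/\eta)^{n/2}$, which proves (b). ∎

### 5.2. Obtaining Real Factors

The next lemma shows that $p$ additional columns improve the separation bound from $\delta$ to $\delta^{1/p}$.

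**Lemma 5.3.** *Let $P\ge\max\{1,m\}$. Suppose that $z_1,\dots,z_m$ satisfy $|z_j|\le P$, $\operatorname{Im}z_j\ge1/P$, and (5.1) for some $0<\delta\le1$. Given $m$ closed balls of radius $1/P$ in $\mathbb C^p$, one can choose $f_j$ in the $j$th ball so that the following holds. For every unit vector $(\alpha,\beta)\in\mathbb C^m\times\mathbb R^p$, the function*
$$\phi(t)=\beta+\operatorname{Re}\sum_j\frac{\alpha_jf_j}{t-\bar z_j}$$
*satisfies $\|\phi(t)\|\ge\delta^{1/p}/(100P^3)$ on a subset of $[-101P^2,101P^2]$ of measure at least $1/(8P^2)$.*

*Proof.* Choose the $f_j$ to maximize the Gram determinant of the functions $h_j(t)=f_j/(t-\bar z_j)$ in $L^2(\mathbb R;\mathbb C^p)$. The maximum is positive because the poles are distinct. Each $f_j$ therefore maximizes, over its ball, the distance $d_j$ from $h_j$ to the span of the other $h_i$.

Fix $j$ and let $\chi_i(z)=(z-z_i)/(z-\bar z_i)$. Starting from $\Theta=I_p$, for each $i\ne j$ replace $\Theta$ by $\Theta\,(I-\Pi+\chi_i\Pi)$. Here $\Pi$ is a rank one orthogonal projector whose range contains $\Theta(z_i)^*f_i$. The resulting rational function is unitary on $\mathbb R$, has no poles in the upper half-plane, and does not depend on $f_j$. It satisfies
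$$f_i^*\Theta(z_i)=0\quad(i\ne j),\qquad\|\Theta(z_j)\|\ge|\det\Theta(z_j)|^{1/p}\ge\delta^{1/p}.$$

For a unit vector $\xi$, the function $u(t)=\Theta(t)\xi/(t-\bar z_j)$ has squared $L^2$ norm $\pi/\operatorname{Im}z_j$. By residues, it is orthogonal to each $h_i$ with $i\ne j$, and
$$\int h_j^*u=\pi f_j^*\Theta(z_j)\xi/\operatorname{Im}z_j.$$
Hence $d_j\ge P^{-1/2}\|\Theta(z_j)^*f_j\|$ for any choice of $f_j$. Some point $f$ of the ball has $\|\Theta(z_j)^*f\|\ge\|\Theta(z_j)\|/P$, so maximality gives $d_j\ge P^{-3/2}\delta^{1/p}$. For $g=\sum_j\alpha_jh_j$, it follows that
$$G:=\|g\|_{L^2}\ge\max_j|\alpha_j|d_j\ge P^{-2}\delta^{1/p}\|\alpha\|.\tag{5.3}$$

We now pass to pointwise bounds. Each coordinate of $g$ is a combination of the orthonormal Takenaka–Malmquist functions $\sqrt{\operatorname{Im}z_j/\pi}\,(t-\bar z_j)^{-1}\prod_{i<j}\chi_i(t)$. By Cauchy–Schwarz,
$$\|g(t)\|^2\le G^2\sum_j\frac{\operatorname{Im}z_j}{\pi|t-z_j|^2}.$$
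This is at most $P^2G^2$ for all real $t$, and at most $2P^2G^2/t^2$ for $|t|\ge2P$.

If $\|\beta\|>G/(32P)$, the latter bound gives $\|\phi(t)\|\ge\|\beta\|/2$ on $[100P^2,101P^2]$.

Otherwise, note that $\int g^Tg=0$ by residues, so $\int\|\operatorname{Re}g\|^2=G^2/2$. The region $|t|>16P^2$ contributes at most $G^2/4$ to this integral. The remaining points with $\|\operatorname{Re}g\|<G/(16P)$ contribute at most $G^2/8$. Thus $\|\operatorname{Re}g\|\ge G/(16P)$ on a subset of $[-16P^2,16P^2]$ of measure at least $1/(8P^2)$. On that subset, $\|\phi\|\ge G/(32P)$.

In both cases, $\|\phi\|\ge\frac12\max\{\|\beta\|,G/(32P)\}$ on a set of the required measure. The claim follows from (5.3) and $\max\{\|\alpha\|,\|\beta\|\}\ge1/\sqrt2$. ∎

We can now build the decomposition.

**Lemma 5.4.** *Let $1\le p<R$, $n=R-p$, and $\mathcal X\in\mathbb R^{n\times R\times2}$ with $\|\mathcal X\|\le1$. There is a real CPD of size $R\times R\times2$ with $R$ terms whose first $n$ rows are within $6\eta$ of $\mathcal X$, whose last $p$ rows have total norm at most $\eta^2$, and for which*
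$$\kappa\le(R/\eta)^C(C/\eta)^{n/p}.$$

*Proof.* Split the slices as $X_k=[X_k',X_k'']$ with $X_k'$ square. Replace $X_k'$ by the matrices $Y_k$ of Lemma 5.2, and put $\hat Y_k=[Y_k,X_k'']$. With $N_k=Y_1^{-1}X_k''$ and $F=N_2-MN_1$,
$$t\hat Y_1-\hat Y_2=Y_1\,[\,tI-M,\ -F\,]\begin{bmatrix}I&N_1\\0&I\end{bmatrix}.\tag{5.4}$$

Let $t_1,\dots,t_{n-2m}$ be the real eigenvalues of $M$, and choose its unit eigenvectors real or in conjugate pairs. The coefficients on the eigenvectors for $t_1,\dots,t_{n-2m},\bar z_1,\dots,\bar z_m$ identify $\mathbb R^n$ with $\mathbb R^{n-2m}\times\mathbb C^m$. This identification and its inverse have polynomially bounded norms. In these coordinates, denote the last $m$ rows of $F$ by $f_j^T$.

Choose a polynomially bounded $P\ge4R/\eta$ that bounds $\|M\|$, the reciprocal eigenvalue gap, and every $1/\operatorname{Im}z_j$. Move each $f_j$ by at most $1/P$ so that Lemma 5.3 applies. This amounts to a real change of $X_2''$ of Frobenius norm at most $2m\|Y_1\|/P\le\eta$. We keep the same notation for the changed matrices.

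For each real eigenvalue $t_i$, the $i$th coordinate vector is a null vector of $[t_iI-M,-F]$. For any other real $t$ and any unit $\xi\in\mathbb R^p$, a null vector is $((tI-M)^{-1}F\xi,\xi)$. Its component in the real vector space $\mathbb C^m\times\mathbb R^p$ is
$$\psi(t,\xi)=\Big(\big(f_j^T\xi/(t-\bar z_j)\big)_{j\le m},\ \xi\Big).$$

Choose $2m+p$ further nodes $t_r\in[-101P^2,101P^2]$ and unit vectors $\xi_r$ to maximize the absolute determinant of the vectors $\psi(t_r,\xi_r)$. We require that all $R$ nodes be separated by at least $h=1/(20P^3)$.

Every unit real linear functional takes $\psi(t,\xi)$ to $\phi(t)^T\xi$, with $\phi$ as in Lemma 5.3. Separation from at most $R$ given nodes excludes a set of measure at most $2hR<1/(8P^2)$. The functional therefore reaches the value $\delta^{1/p}/(100P^3)$ at some permitted $(t,\xi)$. Choosing vectors one at a time shows that the maximal determinant is positive. Exchanging one vector then shows that each $\psi(t_r,\xi_r)$ is at distance at least $\delta^{1/p}/(100P^3)$ from the span of the others.

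The $R$ null vectors form a block triangular matrix with polynomially bounded entries. Its diagonal blocks are an identity matrix and the matrix of the $\psi(t_r,\xi_r)$. Undoing the changes of coordinates and using (5.4), we obtain a real matrix $V$ with
$$\hat Y_2V=\hat Y_1VD,\qquad D=\operatorname{diag}(t_1,\dots,t_R).$$
Here $\|V\|$ is polynomially bounded and $\|V^{-1}\|\le\Gamma:=(R/\eta)^C\delta^{-1/p}$.

Let $O\in\mathbb R^{p\times R}$ have orthonormal rows that are orthogonal to the rows of $\hat Y_1V$. Define unnormalized factors by
$$\tilde A=\begin{bmatrix}\hat Y_1V\\ \nu O\end{bmatrix},\qquad\tilde B=V^{-T},\qquad\tilde w_r=(1,t_r),\qquad\nu=\frac{\eta^2}{\sqrt p\,(1+\|D\|)\,\Gamma}.$$
The slices are $\tilde AV^{-1}$ and $\tilde ADV^{-1}$. Their first $n$ rows are $\hat Y_1$ and $\hat Y_2$, and their last $p$ rows have total norm at most $\eta^2$.

The singular values of $\tilde A$ are $\nu$ and those of $\hat Y_1V$, which are at least $\sigma_n(Y_1)/\Gamma$. Hence $\operatorname{cond}(\tilde A)$ and $\operatorname{cond}(\tilde B)$ are at most $(R/\eta)^C\delta^{-1/p}$. Also $\Delta\ge h/(1+\|D\|^2)$. Lemma 2.1(c) and the value of $\delta$ in Lemma 5.2 complete the proof. ∎

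### 5.3. Matching the Lower Bound

When $R$ is small, the error allowance may not cover a discarded row. A simpler construction suffices in that case.

**Lemma 5.5.** *Let $\mathcal X\in\mathbb R^{R\times R\times2}$ have upper triangular slices and $\|\mathcal X\|\le1$. There is a real CPD with $R$ terms within $\eta$ of $\mathcal X$ for which $\kappa\le(R/\eta)^{CR}$.*

*Proof.* Let $d_r\in\mathbb R^2$ be the pair of $r$th diagonal entries, and put $h=\eta/(2R^2)$. By comparison of areas, a disc of radius $\eta/R$ is not covered by $R$ strips of half-width $h$. We can thus move each $d_r$ in turn by at most $\eta/R$ so that it is at least $h$ away from the first axis and from the lines spanned by the earlier $d_s$. The resulting tensor $\mathcal Y$ has $\|\mathcal Y\|\le2$, $\|d_r\|\ge h$, and $|\det[d_r,d_s]|\ge h^2$ for $r\ne s$.

The triangular matrix $E_r=d_{r2}Y_1-d_{r1}Y_2$ has entries of modulus at most $4$. Its $r$th diagonal entry is zero, and the others have modulus at least $h^2$. Substitution gives left and right null vectors $x_r,y_r$ with $r$th entry $1$ and norm at most $(1+4/h^2)^R$.

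For $s\ne r$, the identities $x_s^TE_ry_r=x_s^TE_sy_r=0$ imply $x_s^TY_ky_r=0$ for $k=1,2$. Triangularity gives $x_r^TY_ky_r=d_{rk}$. Thus $\mathcal Y$ has factors $\tilde A=[x_1,\dots,x_R]^{-T}$, $\tilde B=[y_1,\dots,y_R]^{-T}$, and $\tilde w_r=d_r$.

From $Y_ky_r=d_{rk}\tilde a_r$ we get $\|\tilde a_r\|\le2\|y_r\|/h$, and similarly $\|\tilde b_r\|\le2\|x_r\|/h$. Both factor condition numbers are therefore at most $(R/\eta)^{CR}$, while $\Delta\ge h^2/4$. Apply Lemma 2.1(c). ∎

**Theorem 5.6.** *Equation (1.1) holds uniformly for $R\ge3$ and $0<\epsilon\le\epsilon_0$. If also $R\ge\epsilon^{-2}\log(1/\epsilon)$, then (1.2) holds.*

*Proof.* The lower bounds follow from Theorem 4.4, since $(R-2)/(\epsilon^2R+2)\ge\min\{R,\epsilon^{-2}\}/9$.

For the upper bounds, normalize $\|\mathcal X\|=1$. Let $\mathcal X_0$ be a nearest point in the closure of the real tensors of rank at most $R$. It has fitness $f_R(\mathcal X)$, and $\|\mathcal X_0\|\le1$ because this set is a cone. It suffices to approximate $\mathcal X_0$ within $\epsilon$.

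For any CPD with $R$ terms, a QR factorization of $A$ and a QL factorization of $B$ reduce the slices to upper triangular $R\times R$ matrices. By compactness of the orthogonal groups, such a reduction also exists for $\mathcal X_0$; see [24]. The bounds in Lemmas 5.4 and 5.5 come from Lemma 2.1(c), so they remain valid after embedding back into the original format.

Let $L=\log(1/\epsilon)$. If $\epsilon^2R<4$, Lemma 5.5 with $\eta=\epsilon$ gives $\log K\le CRL$, as required.

If $\epsilon^2R\ge4$, set
$$p=\lfloor(1-1/L)\epsilon^2R\rfloor,\qquad\eta=\frac\epsilon{7\sqrt L}.$$
Rotate the first mode to the left singular vectors of the mode-1 unfolding. The last $p$ rows of the reduced tensor then have squared norm at most $p/R$. Apply Lemma 5.4 to the other rows. The total squared error is at most
$$36\eta^2+\big(\sqrt{p/R}+\eta^2\big)^2\le(1-1/L)\epsilon^2+39\eta^2\le\epsilon^2.$$
Consequently,
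$$K(R,\epsilon)\le(R/\eta)^C(C/\eta)^{R/p}.$$
Since $p\ge\epsilon^2R/2$, this proves (1.1).

If $\epsilon^2R\ge L$, then $R/p\le\epsilon^{-2}/(1-2/L)$. As $\log(C/\eta)\le2L$, the factor $1/(1-2/L)$ in the exponent changes only the constant in the base. The factor $\eta^{-C}$ is absorbed in the same way, which proves (1.2). ∎

With complex factors, Lemma 5.2(a) and Lemma 2.1(c) alone give $\kappa\le(R/\epsilon)^C$ for the same inputs, by diagonalizing $M$. The superpolynomial factor in (1.2) is therefore due entirely to requiring real factors.

## 6. Numerical Values at Fitness 0.99

We evaluate the lower bound at the loss of fitness reported in [21]. The values in this section are proved bounds and do not come from experiments.

**Proposition 6.1.** *Let $1\le m\le1000$ and $R=2m+1$. In any format containing $\mathcal H_m$, let $\|\mathcal X-\mathcal H_m\|\le5\cdot10^{-5}\|\mathcal H_m\|$. Every real CPD of $\mathcal X$ with at most $R$ terms and fitness at least $0.99$ has $\kappa\ge23^m/(120R)$.*

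*Proof.* We have $\|\mathcal Y-\mathcal H_m\|\le\epsilon\|\mathcal H_m\|$ with $\epsilon=0.0101$. Restrict to two slices as in Theorem 4.2. One slice $S$ has squared error at most $2m\epsilon^2<1/4$. By Mirsky's inequality, the numbers $|1-\sigma_i(S)|$ for $i\le2m$ are at most $1/2$ and sum to at most $2m\epsilon$. Hence $\pi_{2m}(S)\ge e^{-4m\epsilon}$.

Mirsky's inequality for $Z$ and the arithmetic-geometric mean inequality give
$$\pi_{2m-1}(Z)\le(2+2\epsilon)^m\sqrt e\,(2\epsilon)^{m-1}.$$
Lemma 4.1 with $\ell=2m$ and $k=1$ now yields
$$\|\lambda\|_1\ge\frac{2\epsilon}{\sqrt e}\left(\frac{e^{-4\epsilon}}{4\epsilon(1+\epsilon)}\right)^m\ge\frac{23^m}{82}.$$
Since $\sqrt R\,\|\mathcal Y\|\le1.43R$, the claim follows from (2.1). ∎

By Lemma 3.1, when all mode lengths are at least $R$, this neighborhood contains tensors of exact rank $R$ with factors of full column rank. The proposition gives the following values.

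| Rank $R$ | 11 | 31 | 101 | 2001 |
|---|---|---|---|---|
| Lower bound on $\kappa$ | $4\cdot10^3$ | $7\cdot10^{16}$ | $10^{64}$ | $10^{1356}$ |

## 7. Conclusion

The gains in conditioning observed for AMDM cannot be guaranteed on all inputs by any algorithm with real factors. This holds even for tensors of exact rank whose factors have full column rank. For two slices, we determined the worst-case tradeoff, including the point at which its growth with the rank changes from exponential to polynomial.

Our upper bound is an existence result for two slices, and we do not claim that AMDM or its hybrids attain it. For $R<\epsilon^{-2}\log(1/\epsilon)$, we determine $\log K$ only up to a constant factor. For tensors with many slices, we do not know whether a fixed loss of fitness always permits a condition number polynomial in $R$.

## Appendix A. Bounding the Condition Number of a Two-Slice CP Decomposition

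*Proof of Lemma 2.1.* (a) Choose $r\ne s$ attaining $\Delta$, and choose signs so that $w_r^Tw_s\ge0$. The unit tensors $a_r\circ b_s\circ w_r\in\mathbb T_r$ and $-a_r\circ b_s\circ w_s\in\mathbb T_s$ have a sum of norm $\|w_r-w_s\|\le\sqrt2\Delta$. Thus $\kappa\ge1/\Delta$. Among $R$ lines through the origin of the plane, two meet at an angle of at most $\pi/R$. The case $R=1$ is trivial.

(b) Let $\mathbb A,\mathbb B$ be the column spaces of $A,B$, with dimensions $\alpha,\beta\le R$. Each $\mathbb T_r$ contains a subspace of $\mathbb A\otimes\mathbb B\otimes\mathbb R^2$ of dimension $\alpha+\beta$. If $\kappa<\infty$, these subspaces are independent, so $R(\alpha+\beta)\le2\alpha\beta$. This forces $\alpha=\beta=R$, and the subspaces then span $\mathbb A\otimes\mathbb B\otimes\mathbb R^2$.

Let $w_r^\perp$ be a unit vector orthogonal to $w_r$. We can write $\mathcal W=u_r\circ v_r\circ w_r^\perp$ as $\sum_s\mathcal T_s$ with $\mathcal T_s\in\mathbb T_s$. The tensor $\mathcal W$ is orthogonal to $\mathbb T_s$ for $s\ne r$. Therefore
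$$\|\mathcal W\|^2=\langle\mathcal W,\mathcal T_r\rangle=\langle a_r\circ b_r\circ w_r^\perp,\mathcal T_r\rangle\le\|\mathcal T_r\|\le\kappa\|\mathcal W\|.$$

(c) Let $\mu=\|A^\dagger\|\|B^\dagger\|$. Since $A,B$ have unit columns, $\mu\le\operatorname{cond}(\tilde A)\operatorname{cond}(\tilde B)$. Write arbitrary tangent tensors as
$$\mathcal T_r=x_r\circ b_r\circ w_r+a_r\circ y_r\circ w_r+a_r\circ b_r\circ z_r,\qquad u_r^Tx_r=v_r^Ty_r=0,$$
and let $\mathcal E=\sum_r\mathcal T_r$. Contracting the second mode of $\mathcal E$ with $v_r$ gives the matrix
$$x_rw_r^T+\sum_{s\ne r}(v_r^Ty_s)\,a_sw_s^T+a_rz_r^T.$$
We multiply this matrix on the left in three ways.

- Multiplying by $u_r^T$ gives $\|z_r\|\le\mu\|\mathcal E\|$.
- Multiplying by $u_s^T$ for $s\ne r$ gives $\|(u_s^Tx_r)w_r+(v_r^Ty_s)w_s\|\le\mu\|\mathcal E\|$, so $|u_s^Tx_r|\le\mu\|\mathcal E\|/\Delta$.
- Multiplying by $I-AA^\dagger$ gives $\|(I-AA^\dagger)x_r\|\le\mu\|\mathcal E\|$.

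Hence $\|x_r\|\le R\mu\|\mathcal E\|/\Delta$, and the same bound holds for $y_r$. It follows that $\|\mathcal T_r\|\le3R\mu\|\mathcal E\|/\Delta$ for each $r$, which proves (c). This argument is valid over both $\mathbb R$ and $\mathbb C$. ∎
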